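# Temporal-difference learning with wide neural networks: the large-width and long-time limits do not commute

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the mean-field theory of on-policy Temporal-Difference (TD) learning implies for networks of finite width. Agazzi and Lu proved that wide networks follow a transport equation over bounded times, and that convergent solutions of this equation learn the true value function. For gradient descent, these two facts guarantee that wide networks become accurate and stay so. We show that for TD learning they give no such guarantee. To any Markov Reward Process with nonzero value function we append an independent, reward-irrelevant component, and we construct bounded, Lipschitz-smooth units with the universal approximation property. At infinite width, training from a product initialization converges exponentially fast to the true value function. At every finite width, for every output scaling and from almost every initial condition, the prediction converges to zero in time-averaged mean square. For constant value functions, the resulting error is the largest that TD learning with a trained output layer can have. Finally, we deduce that the mean-field equation itself fails to converge for a residual set of initial laws.

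## 1. Introduction

Value functions in deep reinforcement learning are estimated by finite networks trained for a long time. Much of the theory takes these limits in the other order: it sends the width to infinity and then studies the long-time behavior of the limiting equation. In supervised learning the exchange is harmless. Once a finite network has followed its infinite-width limit to a small loss, gradient descent cannot increase that loss.

TD learning has no decreasing loss unless the environment is reversible (Ollivier, 2018). Agazzi and Lu (2021) nevertheless extended both main steps of the mean-field theory to it. Finite networks approximate a transport equation on bounded time intervals, and a suitably initialized solution of that equation can only converge to the true value function $V^*$. Two improvements suggest themselves: to obtain a long-time guarantee at large finite width, and to remove the hypothesis of convergence, which they leave open. We give one example that rules out both for general bounded, Lipschitz-smooth, universal units.

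**Related Works.** Chizat and Bach (2018) proved the optimality theorem and the exchange of limits for gradient flows. For mean-field TD learning with bounded output weights and output scale $\alpha$, Zhang et al. (2020) bound the smallest squared error before time $T$ by $O(T^{-1}+\alpha^{-1})$. Settai, Kozuno and Ito (2026) prove exponential convergence to a biased fixed point at infinite width, provided that Langevin noise and regularization dominate the motion of the target. The finite-width guarantees of Cai et al. (2019) and Cayci et al. (2021) keep the network near its initialization by projection or early stopping.

The closest negative results are the spiral of Tsitsiklis and Van Roy (1997) and its generalization by Brandfonbrener and Bruna (2020). Those approximators have no trained linear output layer. The latter authors show that homogeneity, which such a layer provides, prevents the predictions from tending to infinity. Mourrat and Pillaud-Vivien (2026) construct oscillating solutions of another non-gradient mean-field equation, Langevin descent-ascent. Finite-size drifts that are invisible in the mean-field limit are also known in the Kuramoto model (Luçon and Poquet, 2017).

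Our construction borrows the three-state rotation from Tsitsiklis and Van Roy and the homogeneity identity from Brandfonbrener and Bruna. Deriving identities for training dynamics from symmetries is a known technique (Kunin et al., 2021). We also use an elementary case of Turán's power sum method (Turán, 1984), and occupation measures as in the theory of fast-slow systems (Artstein and Vigodner, 1996).

**Contributions.** We fix one environment and one family of units, both independent of the width, and prove the following.

1. The mean-field equation converges exponentially fast to $V^*$ from a product initialization (Theorem 3).
2. Every finite network, at every output scale and from almost every initial condition, collapses to the zero function in time average (Theorem 4). The two iterated limits of the squared error are therefore $0$ and $\|V^*\|^2$ (Corollary 8). For constant $V^*$ this gap is the largest possible (Proposition 10).
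3. For a residual set of initial laws, all satisfying the support condition of Agazzi and Lu, the mean-field equation neither converges nor learns $V^*$ (Corollary 9).

**Organization of the paper.** Section 2 introduces the dynamics and the example. Sections 3 and 4 treat infinite and finite width, Section 5 compares the two regimes, and Section 6 concludes. The technical lemmas are proved in the appendices.

## 2. Markov Reward Processes, TD dynamics and the example

We consider Markov Reward Processes (MRPs) $(\mathcal S,P,r,\gamma)$ with compact metric state space, bounded reward, discount $\gamma\in(0,1)$, and an ergodic kernel whose stationary law $\mu$ has full support. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal F=L^2(\mu)$.

Fix $\lambda\in[0,1)$. The expected TD($\lambda$) error of a prediction $V$ is
$$\delta=T^\lambda V-V=A(V^*-V),\qquad A=(I-\gamma P)(I-\lambda\gamma P)^{-1}.$$
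Since $\|P\|\le1$, we have $\|I-A\|\le\gamma(1-\lambda)/(1-\lambda\gamma)$, and hence
$$\langle f,Af\rangle\ge c_A\|f\|^2,\qquad c_A=\frac{1-\gamma}{1-\lambda\gamma}.\tag{1}$$

### 2.1 Finite networks and the mean-field equation

Given units $\phi(w)\in\mathcal F$ indexed by $w\in\Theta$, the network of width $N$ and output scale $\alpha>0$ is
$$V=\frac\alpha N\sum_{i=1}^Na_i\phi(w_i).$$
We study the averaged TD dynamics of Agazzi and Lu, with time accelerated by $N$:
$$\dot a_i=\alpha^{-1}g(w_i),\qquad \dot w_i=\alpha^{-1}a_i\nabla g(w_i),\qquad g(w)=\langle\phi(w),\delta\rangle.\tag{2}$$
Large $\alpha$ corresponds to lazy training. For $\alpha=1$, the empirical law of the parameters solves the mean-field equation
$$\partial_t\nu_t+\operatorname{div}\big(\nu_t\,\nabla_{(a,w)}[a\,g(w)]\big)=0,\qquad V_{\nu}=\int a\,\phi(w)\,d\nu,\tag{3}$$
where $g$ is computed from $V_{\nu_t}$.

Along (2) we have the homogeneity identity $\frac{d}{dt}\frac{\alpha^2}{2N}\sum_i a_i^2=\langle V,\delta\rangle$. By (1) its right side is bounded above, so solutions are global when $\phi$ and its first two derivatives are bounded. Integration gives
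$$c_A\int_0^T\|V_t\|^2dt\le\int_0^T\langle V_t,AV^*\rangle\,dt+\frac{\alpha^2}{2N}\sum_ia_i(0)^2.\tag{4}$$
In particular, the time averages of $\|V_t\|^2$ are bounded.

### 2.2 The environment and the units

Start from any MRP with $V^*\ne0$. A single state with constant reward will do. Append an independent chain, which does not affect the reward, with states
$$(x,n,y)\in\{0,2\pi/3,4\pi/3\}\times\{1,2,\dots,\infty\}\times[1,2].$$
Under its stationary law the three coordinates are independent:

- $x$ is uniform;
- $n$ has probabilities $q_n\propto n^{-3/2}$, the point $\infty$ being added only for compactness;
- $y$ has a density $\varrho\in C_c^\infty(\mathbb R)$ that is positive exactly on $(1,2)$.

With probability $1/2$ this chain replaces $x$ by $x-2\pi/3$ modulo $2\pi$. Otherwise it resamples $(x,n,y)$ from the stationary law. From now on $P$, $\mu$ and $A$ refer to the product chain, whose value function is still $V^*$.

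Let $\mathcal F_1$ consist of the functions $\operatorname{Re}(e^{ix}f(n,y))$ with $f$ complex and square integrable, and let $\mathcal F_0=\mathcal F_1^\perp$. On $\mathcal F_1$, the operator $P$ multiplies $f$ by $\zeta=\frac12e^{-2\pi i/3}$, and its adjoint multiplies $f$ by $\bar\zeta$. Thus $A$ preserves both subspaces, and on $\mathcal F_1$ it multiplies $f$ by
$$\Lambda=\frac{1-\gamma\zeta}{1-\lambda\gamma\zeta},\qquad \operatorname{Re}\Lambda\ge c_A,\qquad\operatorname{Im}\Lambda=\frac{\sqrt3\,\gamma(1-\lambda)}{4|1-\lambda\gamma\zeta|^2}>0.$$
Note that $V^*\in\mathcal F_0$. We set
$$\varepsilon=\frac{\operatorname{Im}\Lambda}{2\operatorname{Re}\Lambda},\qquad \kappa=\langle V^*,AV^*\rangle>0.$$

Choose functions $e_1,e_2,\dots$, bounded by $1$, whose span is dense in $\mathcal F_0\cap(AV^*)^\perp$. They exist because both the projection onto $\mathcal F_0$ and the map $f\mapsto f-\kappa^{-1}\langle f,AV^*\rangle V^*$ preserve boundedness. Put
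$$\sigma(\theta)=V^*+\sum_{j\ge1}2^{-j}\cos(j\theta)\,e_j\in\mathcal F_0.$$
A unit has parameters $w=(\theta,u)\in\Theta=\mathbb T\times\mathbb R$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, and is defined by
$$\phi(\theta,u)=e^{-\varepsilon z}\sigma(\theta)+n^{-2}\cos\big(x-n(\theta+zy)\big),\qquad z=\sqrt{1+u^2}.\tag{5}$$
We call the first term the *signal*. The second, which lies in $\mathcal F_1$ and is zero at $n=\infty$, is the *ripple*. The average of a unit over its phase $\theta$ is exactly $e^{-\varepsilon z}V^*$.

**Lemma 1 (Admissibility).** *The function $\phi$ and its first two derivatives in $w$ are bounded uniformly in the state and in $w$. The units span a dense subspace of $\mathcal F$. For every $f\in\mathcal F$, the function $g_f(w)=\langle\phi(w),f\rangle$ is $C^2$ and vanishes at infinity.*

These are the boundedness, smoothness and universality hypotheses of Agazzi and Lu (2021, Section 4.2). Their parameter space is Euclidean, and they also impose conditions on the regular values and radial limits of $g_f$, which serve to produce a nondegenerate level set. Our parameter space is a cylinder. On it, Lemma 1 and Sard's theorem directly give every nonzero $g_f$ a nonempty, compact, regular level set.

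## 3. Infinite-width regime

Let $\mathfrak P$ be the space of probability laws on $[-1,1]\times\Theta$ with finite second moment, equipped with the Wasserstein distance $W_2$. We first record the standard finite-time estimate in the form needed here.

**Proposition 2.** *For $\nu_0\in\mathfrak P$, equation (3) has a unique global solution by characteristics. For any two such solutions and all $t\le T$,*
$$\|V_{\nu_t}-V_{\nu'_t}\|\le C_T\,W_2(\nu_0,\nu_0').$$

**Theorem 3 (Convergence at infinite width).** *Suppose that under $\nu_0\in\mathfrak P$ the phase $\theta$ is uniform and independent of $(a,u)$. Then $\nu_t$ converges in $W_2$ and $V_{\nu_t}\to V^*$, both exponentially fast.*

For example, take $a$ uniform on $[-1,1]$, $\theta$ uniform and $u$ Gaussian, all independent. We call this the *product initialization*. Its support separates $\{-2\}\times\Theta$ from $\{2\}\times\Theta$, as the optimality theorem of Agazzi and Lu requires.

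Throughout, we write $\beta(z)=(dz/du)^2=1-z^{-2}$, and $G$ denotes a primitive of $1/\beta$ on $(1,\infty)$.

*Proof of Theorem 3.* Put $h(u)=e^{-\varepsilon z(u)}$. If $\theta$ is uniform and independent of $(a,u)$, then $V_\nu=vV^*$ with $v=\int ah\,d\nu$. The ripple and the $e_j$ are orthogonal to $AV^*$, so $g=\kappa(1-v)h(u)$. The phases therefore do not move, and their independence persists.

The pair $(a,u)$ follows the gradient ascent flow of $ah(u)$ up to a time $\tau(t)$, where
$$\dot\tau=\kappa\,(1-\Upsilon(\tau)),\qquad\tau(0)=0.$$
Here $\Upsilon(\tau)$ is the mean of $ah$ after time $\tau$ of that flow. Its derivative is the mean of $h^2+a^2h'^2$, which is continuous and positive.

On orbits with $u\ne0$, the quantity $G(z)+\varepsilon a^2/2$ is conserved, so $z$ is bounded. On the other orbits $z\equiv1$. Thus $da/d\tau=h$ is bounded away from zero on each orbit, and $ah\to\pm\infty$ monotonically as $\tau\to\pm\infty$. By monotone convergence, $\Upsilon$ maps $\mathbb R$ onto $\mathbb R$.

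It follows that $\tau(t)$ converges exponentially fast to the root of $\Upsilon=1$. Particle velocities are uniformly bounded for bounded $\tau$, which gives both claims. ∎

## 4. Finite-width regime

**Theorem 4 (Collapse at every finite width).** *Let $N\ge1$ and $\alpha>0$. Every solution of (2) with $u_i(0)\ne0$ for all $i$ satisfies*
$$\lim_{T\to\infty}\frac1T\int_0^T\|V_t\|^2\,dt=0.$$

The mechanism is the following. A continuum of phases cancels the ripple exactly, but finitely many units cannot do so without also cancelling the signal. Because the environment rotates, any remaining ripple pushes the units toward large $z$, where the signal vanishes.

Two scenarios could defeat this mechanism. A few units might carry off all the drift while the others remain useful. Alternatively, nearly coincident units with growing weights of opposite signs might absorb the drift without moving. Sections 4.1 and 4.2 exclude these in turn.

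Dividing $V$ and the target by $\alpha/N$ and rescaling time, we may assume that
$$V=\sum_ia_i\phi(w_i),\qquad\dot a_i=g,\qquad\dot\theta_i=a_i\partial_\theta g,\qquad\dot z_i=a_i\beta(z_i)\partial_zg,\tag{6}$$
with $g$ evaluated at $p_i=(\theta_i,z_i)$. We keep the name $V^*$ for the rescaled target, of which we only use that it lies in $\mathcal F_0$. The sign of $u_i$ is preserved and $\phi$ is even in $u$, so we take $u_i>0$. Constants $c,C>0$ may depend on the example, on $N$ and on $\alpha$, but not on time or on the cutoff radius $R$ introduced below.

### 4.1 The drift inequality

Represent the network by the signed measure $m$ on $\mathbb T\times\mathbb R$ with mass $a_i$ at $p_i$. Write
$$(m,f)=\int f\,dm,\qquad \hat m(n,\xi)=\int e^{-i(n\theta+\xi z)}dm,$$
and let $\|\cdot\|_s$ be the Sobolev norm of order $s$ on the cylinder.

Decompose $V=V^0+V^1$ along $\mathcal F_0\oplus\mathcal F_1$. Then $V^1=n^{-2}\operatorname{Re}(e^{ix}\hat m(n,ny))$, and $g=g^0+Km$ with
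$$g^0=e^{-\varepsilon z}\langle\sigma(\theta),A(V^*-V^0)\rangle,$$
$$Km=-\frac12\sum_{n\ge1}\frac{q_n}{n^4}\int\operatorname{Re}\big(\Lambda\,\hat m(n,ny)\,e^{in(\theta+zy)}\big)\varrho(y)\,dy.\tag{7}$$
All atoms lie in $\{z\ge1\}$. We may therefore modify $e^{-\varepsilon z}$ smoothly on $\{z<0\}$ so that it vanishes for $z\le-1$.

**Lemma 5 (Ripples do not cancel).** *Every signed measure $m$ with at most $N$ atoms satisfies $(m,Km)\le0$ and*
$$\|m\|_{-13/4}\le C\|V^1\|,\qquad\|m\|_{-11/4}^2\le C\,\big(m,(\partial_z+\varepsilon)Km\big).$$

Since $(\partial_z+\varepsilon)g^0=0$ at the atoms, (6) gives
$$\frac d{dt}\sum_i\Big(G(z_i)+\frac\varepsilon2a_i^2\Big)=\big(m,(\partial_z+\varepsilon)Km\big)\ge c\|m\|_{-11/4}^2.$$
We need a version of this inequality that ignores distant units. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $R\ge1$ put $\chi_R(z)=\chi(z/R)$ and
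$$Q_R=\|\chi_Rm\|_{-11/4}^2,\qquad U_R=(m,\chi_R^2g)=\sum_i\chi_R(z_i)^2a_i\dot a_i,\qquad Z_R=1+\|V\|^2+Q_R.$$

**Lemma 6 (Localized drift).** *The following estimates hold.*

1. $(m,\chi_R^2\partial_zg)+\varepsilon U_R\ge cQ_R-C\|V\|^2/R$.
2. $|U_R|\le C(1+\|V\|^2)$ *and* $U_R\le C+C\|V\|^2/R$.
3. $\|V^0\|^2\le CQ_R+C\|V\|^2/R$.
4. $\|\chi_Rg\|_{15/4}^2\le CZ_R$. *Moreover, every smooth vector field $X$ supported in $\{|z|\le R\}$ satisfies* $|(m,X\cdot\nabla g)|\le C\|X\|_{C^3}Z_R$.

Fix any sequence $T_k\to\infty$ and a Banach limit. For a function $Y$ of time with bounded averages, let $\operatorname{Av}Y$ be the Banach limit of $T_k^{-1}\int_0^{T_k}Y\,dt$. This functional is linear and positive, and $\operatorname{Av}\|V\|^2\le C$ by (4).

By (6), the term $(m,\chi_R^2\partial_zg)$ is the time derivative of
$$-\sum_i\int_{z_i}^\infty\frac{\chi_R(z)^2}{\beta(z)}\,dz.$$
This quantity is nonpositive, and it is finite at time zero because $u_i(0)\neq0$. Integrating part 1 of Lemma 6 and using part 2, we obtain
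$$c\operatorname{Av}Q_R\le\varepsilon\operatorname{Av}U_R+C/R,\qquad\operatorname{Av}Z_R\le C.\tag{8}$$

### 4.2 The output weights cannot absorb the drift

**Lemma 7 (No sustained growth).** $\limsup_{R\to\infty}\operatorname{Av}U_R\le0$.

This is the main technical step, because a bounded prediction does not force bounded weights. To prove it, we expand $g$ around each tight cluster of units. The constant terms add up to the time derivative of a quantity that is bounded most of the time. The linear terms give the time derivative of the spread of the clusters. The remainder is negligible by (8), because second derivatives of a point mass do not belong to $H^{-11/4}$. This last fact dictates the exponents in our construction. The full argument is in Appendix B.2.

*Proof of Theorem 4.* By (8) and Lemma 7, $\operatorname{Av}Q_R\to0$ as $R\to\infty$. Part 3 of Lemma 6 gives $\operatorname{Av}\|V^0\|^2=0$. Since $AV^*\in\mathcal F_0$, inequality (4) yields
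$$c_A\operatorname{Av}\|V\|^2\le\operatorname{Av}\langle V^0,AV^*\rangle=0.$$
If the theorem failed, we could choose $T_k$ along which the averages of $\|V_t\|^2$ stay above a positive constant, a contradiction. ∎

## 5. Comparison of the two regimes

**Corollary 8 (The limits do not commute).** *Let $\alpha=1$, draw the units independently from the product initialization, and let $V_t^N$ be the trained network of width $N$. Put*
$$\mathcal E(N,T)=\frac1T\int_0^T\|V_t^N-V^*\|^2dt.$$
*Almost surely,*
$$\lim_{T\to\infty}\lim_{N\to\infty}\mathcal E(N,T)=0,\qquad\text{whereas}\qquad\lim_{T\to\infty}\mathcal E(N,T)=\|V^*\|^2\ \text{ for every }N.$$

*Proof.* Almost surely the empirical initial laws converge in $W_2$, and no $u_i(0)$ vanishes. The first limit follows from Proposition 2 and Theorem 3, and the second from Theorem 4. ∎

A sufficiently wide network thus learns $V^*$ to any prescribed accuracy and later loses it entirely. Averaging the predictions over training does not help, since that average tends to zero.

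Finite networks are themselves solutions of (3), so the failure passes to infinite width.

**Corollary 9 (Generic non-convergence).** *There is a dense $G_\delta$ set of laws $\nu_0\in\mathfrak P$, each with support $[-1,1]\times\Theta$, for which $\liminf_{t\to\infty}\|V_{\nu_t}\|=0$ and $\nu_t$ has no limit in $W_2$.*

*Proof.* Let $O_k$ be the set of $\nu_0$ such that $\|V_{\nu_t}\|<1/k$ for some $t>k$. It is open by Proposition 2. By Theorem 4 it contains all empirical measures with nonzero $u_i$, so it is dense. The laws that charge a given nonempty open set also form an open dense set. Baire's theorem, applied to these sets for a countable base and to the $O_k$, gives the statements about the support and the lower limit.

Suppose that such a solution converged to $\nu^*$. Then $V_{\nu_t}\to0$, so $g\to\kappa e^{-\varepsilon z}$ uniformly. Consequently
$$\frac d{dt}\int a\,d\nu_t\to\kappa\int e^{-\varepsilon z}d\nu^*>0,$$
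which contradicts the convergence of $\int a\,d\nu_t$. ∎

The next statement shows that the example is extremal and that irreversibility causes the collapse.

**Proposition 10 (Sharpness).** *Suppose that $V^*\equiv1$.*

1. *In every environment and for every differentiable family of units, global solutions of (2) satisfy $\limsup_{T\to\infty} T^{-1}\int_0^T\|V_t-V^*\|^2dt\le1$. Theorem 4 attains equality.*
2. *Build the example on a one-state MRP, but let the rotation of $x$ have a uniformly random sign. Keep the units (5). Then the mean-field solution of Theorem 3 is unchanged, and in the setting of Corollary 8 we have $\|V^N_t-V^*\|\to0$ almost surely as $N,t\to\infty$ jointly.*

*Proof.* Since $A1=c_A1$, inequality (4) shows that the averages of $\|V\|^2-\langle V,1\rangle$ have nonpositive upper limit. Part 1 follows from
$$\|V-1\|^2\le1+2(\|V\|^2-\langle V,1\rangle).$$

In part 2, $AV^*$ is unchanged, and hence so is the solution constructed in Theorem 3. The operator $A$ is now self-adjoint, so $\langle V-V^*,A(V-V^*)\rangle$ is nonincreasing along (2). Therefore
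$$\sup_{t\ge T}\|V^N_t-V^*\|\le C\|V^N_T-V^*\|$$
with $C$ independent of $N$. Let $N\to\infty$ and then $T\to\infty$. ∎

**Remark (Lazy training).** Theorem 4 holds for every $\alpha$, so no scaling $\alpha(N)$ prevents the collapse. By Lemma 1, there are initializations with $V_0=0$ whose tangent space approximates $V^*$ arbitrarily well. At these initializations, the conclusion of the under-parametrized lazy training theorem of Agazzi and Lu fails for all large $\alpha$. That theorem assumes that the Jacobian has locally constant rank, which therefore cannot hold there.

## 6. Conclusions and future work

We have shown that exponential convergence of the mean-field TD equation is compatible with complete failure at every finite width. Two environments can even share the same mean-field trajectory, while wide networks stay accurate in one and collapse in the other. Long-time guarantees therefore require information beyond boundedness, Lipschitz smoothness, universality and the support of the initialization.

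The example has limits. Its units are designed for the purpose, and we do not know whether the same collapse occurs for ReLU or tanh units. We treat the averaged dynamics, prove collapse in time average, and give no estimate of when it begins. Corollary 9 does not provide initial laws with densities. It would be useful to know how long a network of width $N$ can be trusted, and how much regularization keeps it accurate for all time.

## References

- A. Agazzi and J. Lu. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. *MSML*, 2021. arXiv:1905.10917.
- Z. Artstein and A. Vigodner. Singularly perturbed ordinary differential equations with dynamic limits. *Proc. Roy. Soc. Edinburgh A*, 1996.
- D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020. arXiv:1905.12185.
- Q. Cai, Z. Yang, J. D. Lee and Z. Wang. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027, 2019.
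- S. Cayci, S. Satpathi, N. He and R. Srikant. Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391, 2021.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- R. L. Dobrushin. Vlasov equations. *Funct. Anal. Appl.*, 1979.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
- E. Luçon and C. Poquet. Long time dynamics and disorder-induced traveling waves in the stochastic Kuramoto model. *Ann. Inst. H. Poincaré Probab. Statist.*, 2017.
- J.-C. Mourrat and L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
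- H. Settai, T. Kozuno and S. Ito. On the convergence of semi-gradient TD: a mean field perspective. arXiv:2610.20014, 2026.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
- P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.
- Y. Zhang, Q. Cai, Z. Yang, Y. Chen and Z. Wang. Can temporal-difference and Q-learning learn representation? A mean-field theory. arXiv:2006.04761, 2020.

## Appendix A. Supplementary proofs for the units and the infinite-width regime

*Proof of Lemma 1.* The function $V^*$ is bounded, and so are $z'(u)$, $z''(u)$ and all derivatives of $\sigma$. Each derivative of the ripple costs a factor $O(n)$, and the amplitude $n^{-2}$ absorbs two of these. This proves the uniform bounds. Dominated convergence gives $g_f\in C^2$.

Write $f=f^0+\operatorname{Re}(e^{ix}f_1)$ with $f^0\in\mathcal F_0$. Then
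$$g_f=e^{-\varepsilon z}\langle\sigma(\theta),f^0\rangle+\frac12\operatorname{Re}\sum_{n\ge1}\frac{q_n}{n^2}e^{in\theta}H_n(z),\qquad H_n(z)=\int e^{inzy}f_1(n,y)\varrho(y)\,dy.$$
The series converges uniformly, so $g_f$ vanishes at infinity by the Riemann–Lebesgue lemma.

Suppose that $g_f\equiv0$. The zeroth Fourier coefficient in $\theta$ gives $\langle V^*,f^0\rangle=0$. The $n$th gives
$$2^{1-n}\langle e_n,f^0\rangle e^{-\varepsilon z}+q_nn^{-2}H_n(z)=0\qquad(z\ge1).$$
Both terms are entire in $z$, and $H_n$ is bounded on $\mathbb R$. Letting $z\to-\infty$ shows that $\langle e_n,f^0\rangle=0$, and then $H_n\equiv0$. Hence $f^0=0$ and $f_1=0$, which proves density. ∎

*Proof of Proposition 2.* We follow Dobrushin (1979). Along characteristics, $|\dot a|\le C(1+\sup|a|)$, so $|a|\le C_T$ up to time $T$. On this slab the map $(a,w)\mapsto a\phi(w)$ is Lipschitz into $\mathcal F$, and hence $\|V_\nu-V_{\nu'}\|\le C_TW_2(\nu,\nu')$. By Lemma 1, the velocity field is bounded, Lipschitz in $(a,w)$, and Lipschitz in $V_\nu$. Picard iteration gives existence and uniqueness. Transporting an optimal coupling of the initial laws and applying Grönwall's inequality gives $W_2(\nu_t,\nu_t')\le C_TW_2(\nu_0,\nu_0')$. ∎

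## Appendix B. Supplementary proofs in the finite-width regime

We use repeatedly that multiplication by a function $f$ has norm at most $C\|f\|_{C^k}$ on $H^s$ when $|s|\le k$.

### B.1 The drift inequality

*Proof of Lemma 5.* Put $M_n=\int|\hat m(n,ny)|^2\varrho(y)\,dy$. Averaging over $x$ and using (7), we find
$$\|V^1\|^2=\tfrac12\sum_nq_nn^{-4}M_n,\qquad(m,Km)=-\operatorname{Re}\Lambda\,\|V^1\|^2.$$
Since $ny\ge1$, our choice of $\varepsilon$ gives
$$\big(m,(\partial_z+\varepsilon)Km\big)=\frac12\sum_n\frac{q_n}{n^4}\int(ny\operatorname{Im}\Lambda-\varepsilon\operatorname{Re}\Lambda)\,|\hat m(n,ny)|^2\varrho\,dy\ge\frac{\operatorname{Im}\Lambda}4\sum_n\frac{q_n}{n^3}M_n.$$
As $q_n\propto n^{-3/2}$, it suffices to prove, for $s=13/4$ and $s=11/4$, that
$$\|m\|_{-s}^2\le C\sum_{n\ge1}n^{1-2s}M_n.\tag{9}$$

For $\eta,v\in\mathbb Z\times\mathbb R$, the sequence $k\mapsto\hat m(\eta+kv)$ is a sum of $N$ geometric sequences with ratios of modulus one. It satisfies a linear recurrence whose $k$th coefficient has modulus at most $\binom Nk$, with equality at $k=0$. Thus
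$$|\hat m(\eta)|\le\sum_{k=1}^N\binom Nk|\hat m(\eta+kv)|.$$

For $j\ge0$ let $B_j=\{|n|,|\xi|\le2^j\}$, and take $v=2^j(12,18)$. If $\eta\in B_j$ and $1\le k\le N$, the point $(n,\xi)=\eta+kv$ satisfies $2^j\le n\le13N2^j$ and $\xi/n\in[5/4,7/4]$. The density $\varrho$ is bounded below on this interval, so
$$\int_{B_j}|\hat m|^2\le C\sum_{2^j\le n\le13N2^j}nM_n.$$
Multiplying by $2^{-2sj}$ and summing over $j$ gives (9). ∎

*Proof of Lemma 6.* By (7), $K$ is a Fourier multiplier. For $n\ge1$ its symbol is $k(n,\xi)=-c\Lambda n^{-13/2}\varrho(\xi/n)$. It satisfies $k(-n,-\xi)=\overline{k(n,\xi)}$ and $k(0,\cdot)=0$. Hence $K$ maps $H^s$ boundedly into $H^{s+13/2}$.

We first show that
$$\|[\chi_R,K]m\|_{17/4}\le\frac CR\|m\|_{-13/4}\le\frac CR\|V\|.\tag{10}$$
For fixed $n$, the commutator acts on Fourier transforms through a constant multiple of the kernel
$$\hat\chi_R(\xi-\xi')\big(k(n,\xi')-k(n,\xi)\big).$$
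The difference of symbols is at most $C|n|^{-15/2}|\xi-\xi'|$. It vanishes unless $n\neq0$ and $\min(|\xi|,|\xi'|)\le2|n|$. In that case both $(n,\xi)$ and $(n,\xi')$ have length at most $C|n|(1+|\xi-\xi'|)$. Since $17/4+13/4=15/2$, Young's inequality bounds the operator norm by
$$C\int|\eta|(1+|\eta|)^{15/2}|\hat\chi_R(\eta)|\,d\eta\le C/R.$$
The second inequality in (10) is Lemma 5.

Next, for $f\in\mathcal F_0$, the function $E_f=e^{-\varepsilon z}\langle\sigma(\theta),f\rangle$, modified on $\{z<0\}$ as in Section 4.1, satisfies
$$\|E_f\|_4\le C\|f\|,\qquad\|(1-\chi_R)E_f\|_4+\|(1-\chi_R^2)E_f\|_4\le C\|f\|/R.\tag{11}$$
This applies in particular to $g^0$.

*Part 1.* Since $(\partial_z+\varepsilon)g^0$ vanishes at the atoms, the left side equals
$$\big(\chi_Rm,(\partial_z+\varepsilon)K\chi_Rm\big)+\big(\chi_Rm,(\partial_z+\varepsilon)[\chi_R,K]m\big)-\big(\chi_Rm,\chi_R'Km\big).$$
The measure $\chi_Rm$ has at most $N$ atoms, so the first term is at least $cQ_R$ by Lemma 5. The other two are $O(\|V\|^2/R)$, by (10) and the duality between $H^{-13/4}$ and $H^{13/4}$.

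*Part 2.* By (10) and (11),
$$U_R=\langle V^0,A(V^*-V^0)\rangle+(\chi_Rm,K\chi_Rm)+O\big((1+\|V\|^2)/R\big).$$
All terms are $O(1+\|V\|^2)$. The first is bounded above by (1), and the second is nonpositive.

*Part 3.* For $f\in\mathcal F_0$ we have $\langle V^0,f\rangle=(\chi_Rm,E_f)+(m,(1-\chi_R)E_f)$. Apply (11) and Lemma 5.

*Part 4.* The first claim follows from $\chi_Rg=\chi_Rg^0+K\chi_Rm+[\chi_R,K]m$. For the second, write $(m,X\cdot\nabla g)=(\chi_Rm,X\cdot\nabla(\chi_Rg))$ and use the duality between $H^{-11/4}$ and $H^{11/4}$. ∎

### B.2 Growth of the output weights

We need two auxiliary results. The first says that units rarely travel between the near and far regions. Define a set $I_R(t)$ of indices, starting from $\{i:z_i(0)<3R\}$. An index is removed when $z_i$ reaches $3R$, and is inserted when $z_i$ comes down to $2R$. Thus $z_i\le3R$ for $i\in I_R(t)$, and $z_i\ge2R$ for $i\notin I_R(t)$.

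**Lemma 11.** *The number of changes of $I_R(t)$ per unit time, averaged as in the definition of $\operatorname{Av}$, is at most $C/R$.*

*Proof.* Suppose that $z_i$ crosses $[2R,3R]$ during $[t_1,t_2]$. Some open subinterval of length $R/(N+1)$ contains none of the points $z_j(t_1)$. Take a bump function $\eta\ge0$ supported in it, with maximum $1$ and $\|\eta'\|_{C^3}\le C/R$.

The sum $\sum_j\eta(z_j)$ starts at $0$ and reaches at least $1$ during the crossing. Its derivative is $(m,\beta\eta'\partial_zg)$, whose modulus is at most $CZ_{3R}/R$ by Lemma 6. Hence $\int_{t_1}^{t_2}Z_{3R}\,dt\ge cR$.

For each index, every change after the first completes a crossing, and these crossings occupy disjoint time intervals. The claim follows from (8). ∎

**Lemma 12.** *Let $X$ be a smooth vector field near a point $\bar p$ of the cylinder, with $X(\bar p)=0$ and $DX(\bar p)=\mathrm{Id}$. Put $\eta_\ell(p)=\chi(|p-\bar p|/2\ell)$. For all small $\ell$ and all $f\in H^{15/4}$,*
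$$\big\|\eta_\ell\,\big(f-f(\bar p)-X\cdot\nabla f\big)\big\|_{11/4}\le C\ell^{1/4}\|f\|_{15/4},$$
*where $C$ depends only on a local $C^3$ bound for $X$.*

*Proof.* Normalize $\|f\|_{15/4}=1$, and split $f=f_{\rm lo}+f_{\rm hi}$ at frequency $1/\ell$.

Since $15/4>3$, Fourier inversion gives $\|f_{\rm lo}\|_{C^2}\le C$ and $|\nabla^kf_{\rm lo}|\le C\ell^{2-k}$ for $k=3,4$. By Taylor's formula and the conditions on $X$, the contribution of $f_{\rm lo}$ has $k$th derivatives $O(\ell^{2-k})$ for $0\le k\le3$. It is supported on a set of area $O(\ell^2)$. Its $L^2$ norm is therefore $O(\ell^3)$ and its $H^3$ norm is $O(1)$. By interpolation its $H^{11/4}$ norm is $O(\ell^{1/4})$.

For $f_{\rm hi}$, use the stronger norm with Fourier weight $(\ell^{-2}+n^2+\xi^2)^{11/8}$. Multiplication by $\eta_\ell$ and by $\eta_\ell X/\ell$ is bounded in this norm uniformly in $\ell$, by interpolation between orders $0$ and $3$. In this norm $f_{\rm hi}$ is $O(\ell)$ and $\nabla f_{\rm hi}$ is $O(1)$. Hence $\eta_\ell(f_{\rm hi}-X\cdot\nabla f_{\rm hi})$ is $O(\ell)$. Finally, $|f_{\rm hi}(\bar p)|\le C\ell^{11/4}$ and $\|\eta_\ell\|_{11/4}\le C\ell^{-7/4}$, so the remaining term is also $O(\ell)$. ∎

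*Proof of Lemma 7.*

**Step 1: the occupation measure.** For $J\subset\{1,\dots,N\}$ put $a_J=\sum_{i\in J}a_i$. Let $\mathcal X$ be the closure of the trajectory of $\big((w_i)_i,(a_J)_J\big)$ in the compact space
$$(\mathbb T\times[0,\infty])^N\times[-\infty,\infty]^{2^N}.$$
By the Riesz theorem, $\operatorname{Av}$ acts on continuous functions of this trajectory as the expectation $\mathbb E$ under a probability measure on $\mathcal X$.

To each point of $\mathcal X$ we associate:

- the set $I=\{i:u_i<\infty\}$;
- the family $\mathcal J=\{J\subset I:|a_J|<\infty\}$;
- the partition $\mathcal P$ of $I$ into blocks of coinciding positions, where a block is *marked* if it lies on $\{u=0\}$.

We call $(I,\mathcal J)$ the *class* of the point.

Almost surely every block of $\mathcal P$ belongs to $\mathcal J$. Indeed, consider the open set on which the positions $p_i$, $i\in J$, are finite and at distance greater than $d$ from all others. Along the trajectory in this set, testing $m$ against a cutoff and using Lemma 5 gives $|a_J|\le C_d\|V\|$. The part of this set where $|a_J|>M$ therefore has probability $O(M^{-2})$. Let $M\to\infty$, and take a countable union over $d$ and $J$.

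**Step 2: the total weights of the clusters.** Fix a class $(I,\mathcal J)$. Let $b(t)$ be the orthogonal projection of $a(t)\in\mathbb R^N$ onto the span of the indicator vectors $\mathbf 1_J$, $J\in\mathcal J$. The vector $b$ is supported on $I$, is a linear function of $(a_J)_{J\in\mathcal J}$, and satisfies
$$b\cdot\mathbf 1_J=a_J\qquad(J\in\mathcal J).\tag{12}$$
For $L\ge1$ define
$$\omega_{I,\mathcal J}(t)=\mathbf 1\{I_R(t)=I\}\prod_{J\subset I,\;J\notin\mathcal J}\big(1-\chi(a_J/R)\big)\cdot\chi(|b|^2/L).$$

The function $\chi(|b|^2/L)\,b\cdot\dot a$ is the time derivative of a function with values in $[0,L]$. The product of the other factors has average total variation at most $C/R$ per unit time, by Lemma 11 and the bound $|\dot a|\le C(1+\|V\|)$. Integration by parts gives
$$\big|\operatorname{Av}[\omega_{I,\mathcal J}\,b\cdot\dot a]\big|\le CL/R.\tag{13}$$
The same bounds show that $\omega_{I,\mathcal J}$ itself has finite average total variation.

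**Step 3: the spread of the clusters.** Fix also a marked partition $\mathcal P$ of $I$ whose blocks belong to $\mathcal J$. When the phases within each block lie in an arc of length $1$, let $\bar\theta_J$ and $\bar u_J$ denote the block averages. For an unmarked block, define the center and the spread by
$$c_J=(\bar\theta_J,\bar u_J),\qquad S_J=\tfrac12\sum_{i\in J}|w_i-c_J|^2.$$
For a marked block, define them by
$$c_J=(\bar\theta_J,0),\qquad S_J=\tfrac12\sum_{i\in J}(\theta_i-\bar\theta_J)^2+\tfrac14\sum_{i\in J}u_i^2.$$
Put $S=\sum_JS_J$, and let $\bar p_J$ be the point $c_J$ in the coordinates $(\theta,z)$. In both cases,
$$\dot S_J=\sum_{i\in J}a_i\,X_J(p_i)\cdot\nabla g(p_i),\qquad X_J(\bar p_J)=0,\qquad DX_J(\bar p_J)=\mathrm{Id}.\tag{14}$$
For an unmarked block with $\bar u_J>0$, the field $X_J$ is $w-c_J$ written in the coordinates $(\theta,z)$. For a marked block it is $\big(\theta-\bar\theta_J,\,(z^2-1)/2z\big)$.

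Call a tuple of centers *admissible* if its points are distinct, finite, and lie on $\{u=0\}$ exactly for the marked blocks. Let $F_{\mathcal P}$ be a smooth function of admissible tuples, with compact support and values in $[0,1]$. For small $\ell$ put
$$\omega_{\mathcal P}=F_{\mathcal P}\big((c_J)_J\big)\,(1-S/\ell^2)_+,$$
extended by zero where the centers are undefined.

Take $R$ large in terms of $F_{\mathcal P}$, and then $\ell$ small. In the rest of this step, implied constants may depend on $L$, $F_{\mathcal P}$ and $R$, but not on $\ell$.

Consider a time at which $\omega_{I,\mathcal J}\neq0$, $S<\ell^2$, and the centers lie in the support of $F_{\mathcal P}$. Each block is then within $2\ell$ of its center, lies in $\{z\le R-1\}$, and is separated from all other units by a fixed distance. Unmarked blocks are also a fixed distance from $\{z=1\}$. Units outside $I$ have $z_i\ge2R$, so $U_R=\sum_{i\in I}a_ig(p_i)$.

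Apply Lemma 12 to $f=\chi_Rg$ at each center, pair the result with $\chi_Rm$, and use Lemma 6 and (14). This gives
$$U_R=\sum_{J\in\mathcal P}a_J\,g(\bar p_J)+\dot S+O(\ell^{1/4}Z_R).$$
For $i\in J$ we have $\dot a_i=g(\bar p_J)+O(\ell(1+\|V\|))$. Since $|b|^2\le2L$, identity (12) turns the last display into
$$U_R=b\cdot\dot a+\dot S+O(\ell^{1/4}Z_R).\tag{15}$$

At the same times, each component of $\dot c_J$ has the form $(m,X\cdot\nabla g)$, with $X$ cut off at a scale independent of $\ell$. Hence $|\dot c_J|=O(Z_R)$ by Lemma 6.

Now differentiate the bounded function
$$-\tfrac12\ell^2\,\omega_{I,\mathcal J}\,F_{\mathcal P}\,(1-S/\ell^2)_+^2.$$
The last factor contributes $\omega_{I,\mathcal J}\,\omega_{\mathcal P}\dot S$. All other contributions, including the jumps, are $O(\ell^2)$ on average. Thus $\operatorname{Av}[\omega_{I,\mathcal J}\,\omega_{\mathcal P}\dot S]=O(\ell^2)$. Together with (15) and (8), this yields
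$$\lim_{\ell\to0}\operatorname{Av}\big[\omega_{I,\mathcal J}\,\omega_{\mathcal P}\,(U_R-b\cdot\dot a)\big]=0.\tag{16}$$

**Step 4: summation over classes and partitions.** Put
$$\Omega_1=\sum_{I,\mathcal J}\omega_{I,\mathcal J},\qquad\Omega_2=\sum_{I,\mathcal J,\mathcal P}\omega_{I,\mathcal J}\,\omega_{\mathcal P}.$$
By (12), different classes have disjoint supports once $R>\sqrt{2LN}$. For fixed $I$, the supports of different $\omega_{\mathcal P}$ shrink to disjoint compact sets as $\ell\to0$. Hence $0\le\Omega_2\le\Omega_1\le1$ for large $R$ and small $\ell$.

The indicator $\mathbf 1\{I_R(t)=I\}$ lies between
$$\prod_{i\in I}\chi_R(z_i)\prod_{i\notin I}\big(1-\chi_{3R}(z_i)\big)\qquad\text{and}\qquad\prod_{i\in I}\chi_{3R}(z_i)\prod_{i\notin I}\big(1-\chi_R(z_i)\big).$$
These bounds and all remaining factors extend continuously to $\mathcal X$. For $\chi(|b|^2/L)$ this follows from (12), the extension being zero where some $a_J$ with $J\in\mathcal J$ is infinite. Letting $\ell\to0$ and then $R\to\infty$, dominated convergence gives
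$$\operatorname{Av}\Omega_1\to\mathbb E\,\chi(|b|^2/L),\qquad\operatorname{Av}\Omega_2\to\mathbb E\big[\chi(|b|^2/L)F_{\mathcal P}\big].\tag{17}$$
On the right, $b$ and $\mathcal P$ are those associated with the random point, and we have used Step 1. By the definition of the class, this $b$ is finite.

By (13), (16) and the Cauchy–Schwarz inequality,
$$\operatorname{Av}[\Omega_2U_R]\le\frac{CL}R+C\sqrt{L\operatorname{Av}(\Omega_1-\Omega_2)}+o(1)\qquad(\ell\to0).$$
The one-sided bound in part 2 of Lemma 6 gives
$$\operatorname{Av}[(1-\Omega_2)U_R]\le C\operatorname{Av}(1-\Omega_2)+C/R.$$
In both estimates $C$ is independent of $L$, $F_{\mathcal P}$, $R$ and $\ell$. Adding them and using (17), we obtain
$$\limsup_{R\to\infty}\operatorname{Av}U_R\le C\sqrt{L\,\mathbb E[1-F_{\mathcal P}]}+C\,\mathbb E\big[1-\chi(|b|^2/L)F_{\mathcal P}\big].$$
Let each $F_{\mathcal P}$ increase to $1$ on the admissible tuples, and then let $L\to\infty$. The right side tends to zero. ∎
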